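# Limits of Weight Compensation for Online Kernel Learning With Fixed Budgets

Claude

*Autonomous unpublished manuscript*

***Abstract*— The kernelized online imbalanced learning (KOIL) algorithm of Hu et al. respects its budget by removing one support vector at a time and adding its weight to another. We ask how closely any rule of this kind can follow the uncompressed model, in kernel norm and at every trial, on streams of sufficiently small weights that sum to at most one. For budget $N$ and worst-case normalized kernels of rank $D$, with $D$ at least a suitable constant times $\log N$, the optimal error is $\min\{N^{-1/2},D^{3/2}N^{-2}\}$ up to factors polylogarithmic in $N$. The lower bound covers every scheme that deletes at most one support vector per trial and never lowers a retained weight, even one that knows the whole stream. By contrast, $D+1$ support vectors give zero error if weights may be lowered. The upper bound is attained by a deterministic online rule that uses KOIL's transfer operation and selects its transfers by exhaustive search. For a fixed Gaussian kernel on $[0,1]^d$, the optimal error lies between orders $N^{-2-1/((3/2)^d-1)}$ and $N^{-2}\,\mathrm{polylog}\,N$, whereas KOIL's two policies have worst-case error $\Omega(1/N)$. The lower bounds carry over to KOIL itself when its learning rate and penalty parameter are small.**

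***Index Terms*— Budget, compensation, kernel, lower bound, neighborly polytope.**

## I. Introduction

An online kernel learner may acquire a support vector at every trial, so on a long stream it must discard most of them. For maximizing the area under the ROC curve (AUC) on imbalanced streams, Hu et al. [1] proposed the KOIL algorithm, which repairs each removal by *compensation*. This operation has three characteristics.

1) *Single Removal:* One support vector leaves a full buffer when another enters.
2) *Whole Transfer:* Its entire weight passes to one retained support vector of the same class.
3) *No Withdrawal:* Apart from the decay common to all weights, a retained weight never shrinks.

KOIL selects the support vector to remove by first-in-first-out (FIFO++) or reservoir sampling (RS++), and takes the most similar retained one as the target. In the experiments of [1], the result performs about as well as the model learned with infinite budgets. No bound on the distance between the two models is given there.

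In this paper, we study how small this distance can be made by *any* choice of removals and targets. There are two obstacles. First, a lower bound cannot rest on the lack of a sparse representation, because smooth and low-rank kernels admit extremely accurate ones. It must show that these representations cannot be reached while the model remains accurate. Second, a typical stored weight is about $1/N$, and moving it a constant distance changes the model by about $1/N$. A much more accurate rule must therefore avoid such moves almost entirely.

Our contributions are listed below. The upper bounds assume small individual weights, as specified in Section III.

1) For the linear kernel in dimension $D\ge c\log N$, with $c$ an absolute constant, we prove a lower bound of order $\min\{N^{-1/2},(D/\log N)^{3/2}N^{-2}\}$. It uses only the first and third characteristics.
2) We match this bound up to logarithmic factors, for every normalized kernel of rank $D$, by a rule with all three characteristics. The rule is online and deterministic, but not computationally efficient.
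3) We locate the number of simultaneous removals at which the barrier disappears. For equal weights and $N\gg D\log^2N$, it persists with $\Theta(D/\log N)$ removals per trial, while $O(D\log N)$ removals give any fixed inverse polynomial error.
4) For a fixed Gaussian kernel on $[0,1]^d$, we determine the optimal exponent to within $1/((3/2)^d-1)$. We then translate the bounds to KOIL with a small learning rate.

These results concern fidelity to the uncompressed model. They are not bounds on regret or on test AUC.

## II. Related Work

Three lines of research are relevant: budgeted kernel learning, kernel coresets, and high-dimensional geometry.

Budgeted learners remove support vectors [2], project them [3], or merge them into synthetic points [4]. Wang et al. [4] bound the regret of such methods in terms of the perturbations caused by budget maintenance. The operation closest to that of [1] occurs in the quantized kernel least mean square algorithm [5], which credits a new coefficient to the nearest stored center. We know of no earlier work that optimizes over all rules for transferring whole weights.

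Discrepancy-based coresets keep about half of the points and double their weights [6], [7]. For Gaussian kernels on bounded domains of fixed dimension, their guarantees with $N$ points are of order $1/N$, up to logarithmic factors. Chen et al. [8] improve on this dependence for the softmax kernel by storing explicit moments beside the coreset. Carathéodory recombination [9] preserves $D$ features exactly, but it lowers retained weights. Coreset lower bounds such as [10] concern the existence of a final summary, so arguments of that kind give nothing for rank $D$ once $N>D$. Closest in spirit to our lower bound is Owen's theorem [11], which extends an argument of Sobol'. It limits how often an equal-weight quadrature sequence can be very accurate, by comparing its errors at nearby sample sizes.

Our geometric tools are known. Random polytopes are neighborly [12], and we derive a stable form of this fact from restricted isometry [13] by the block decomposition of [14]. The upper bound combines the binary counter of [15], Beck's pigeonhole method [16], a greedy sign choice as in [6], and Banaszczyk's rearrangement theorem [17]. A recent preprint [18] removes the logarithmic term from the last theorem, but we do not need this.

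To our knowledge, the new ingredients are the counting arguments behind the lower bounds and the postponement of heavy transfers in the upper bound.

## III. The Compensation Problem

### A. Notations and Problem Definition

Let $K$ be a kernel with feature map $\phi$, normalized so that $\|\phi(\mathbf x)\|\le1$. We say that $K$ has rank $D$ if a feature map into $\mathbb R^D$ is given. The budget is $N\ge2$, and $\log$ has base two. The positive and negative parts of a vector $\nu$ are $\nu^+$ and $\nu^-$.

All weights in one KOIL buffer have the same sign, so we study one buffer with nonnegative weights. A *stream* is a sequence $(\mathbf x_t,w_t)$, $t=1,\dots,T$, with $w_t\ge0$ and $\sum_tw_t\le1$. It is *uniform* if every $w_t$ equals $1/T$. It is *fine* if it is uniform with $T\ge N^2$, or if every $w_t\le N^{-6}$.

The buffer is a list of *entries*, each consisting of a fixed point and a weight. Several entries may share a point. At trial $t$, the entry $(\mathbf x_t,w_t)$ is appended. A scheme may then delete entries and change weights, and it must leave at most $N$ entries. Let $\hat g_t$ be the sum of $a\phi(\mathbf x)$ over the remaining entries $(\mathbf x,a)$. The *error* of the scheme is

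$$\varepsilon=\max_{t\le T}\|e_t\|,\qquad e_t=\hat g_t-\sum_{s\le t}w_s\phi(\mathbf x_s).\tag{1}$$

We take the maximum because an online learner predicts at every trial. Two classes of schemes are considered.

1) A *transfer scheme* acts only when there are $N+1$ entries. It deletes one entry $(\mathbf x_r,a)$ and adds $a$ to the weight of another entry, located at $\mathbf x_c$. This adds the *transfer vector* $a(\phi(\mathbf x_c)-\phi(\mathbf x_r))$ to $e_t$.
2) A *one-way scheme* deletes at most one entry per trial and may raise the other weights by arbitrary amounts. It may be randomized and may know the whole stream in advance.

FIFO++ and RS++ are transfer schemes, and every transfer scheme is one-way. So are plain removal and every rule that spreads a removed weight over many targets in nonnegative shares.

### B. Two Reference Points

Consider a uniform stream, with $T$ a multiple of $2N$, consisting of $T/(2N)$ copies of $\mathbf z$ followed by copies of $\mathbf z'$. The final FIFO buffer has no copy of $\mathbf z$. The final reservoir has $1/2$ of a copy in expectation, and hence none with probability at least $1/2$. In these cases all the weight lies at $\mathbf z'$, so $\varepsilon\ge\|\phi(\mathbf z)-\phi(\mathbf z')\|/(2N)$.

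At the other extreme, suppose that weights may be lowered. Any $D+2$ vectors in $\mathbb R^D$ are affinely dependent. Moving the weights along a dependence until one vanishes preserves both the model and the total weight. Thus, budget $D+1$ and one deletion per trial give $\varepsilon=0$ for rank $D$.

## IV. Lower Bound Analysis

A *sweep* of distinct points $\mathbf z_1,\dots,\mathbf z_{2N}$ is a stream that repeats $\mathbf z_1$ for some trials, then $\mathbf z_2$, and so on, giving each point a total weight of at least $1/(32N)$. Uniform sweeps exist for every $T\ge2N$.

We call the points $(r,\Lambda)$-*neighborly* if

$$\|\nu^-\|_1\le\Lambda\Big\|\sum_i\nu_i\phi(\mathbf z_i)\Big\|\tag{2}$$

for every $\nu\in\mathbb R^{2N}$ with at most $r$ negative coordinates. In words, weight taken from $r$ points cannot be disguised by adding weight elsewhere.

*Lemma 1:* Let $1\le s\le N$ be an integer, and let the points be $(3s,\Lambda)$-neighborly. On every sweep, every one-way scheme has

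$$\varepsilon\ge\frac{s^2}{384\,\Lambda N^2},$$

even if it may delete $s$ entries per trial.

*Lemma 2:* There is an absolute constant $c_0$ with the following property. If $1\le r\le3N$ and $D\ge c_0r\log N$, then $\mathbb R^D$ contains $2N$ unit vectors that are $(r,5\sqrt r)$-neighborly for the linear kernel.

The lemmas are proved in Appendixes A and B. Taking $r=3s$ gives the lower bound.

*Theorem 1:* Let $D\ge3c_0\log N$ and $s=\min\{N,\lfloor D/(3c_0\log N)\rfloor\}$. For the linear kernel, there are $2N$ unit vectors in $\mathbb R^D$ such that, on every sweep of them, every one-way scheme has

$$\varepsilon\ge\frac{s^{3/2}}{3400N^2}=\Omega\left(\min\left\{\frac1{\sqrt N},\ \frac{(D/\log N)^{3/2}}{N^2}\right\}\right).\tag{3}$$

This remains true if $s$ deletions per trial are allowed.

We note two points.

1) The stream does not depend on the scheme, and (3) holds for every outcome of the scheme's random choices. Auxiliary memory does not help.
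2) A matching upper bound needs small weights. Suppose that $2N$ points that are $(1,5)$-neighborly arrive once each, with weight $1/(2N)$. Applying (2) to a trial with a deletion gives $\varepsilon\ge1/(20N)$.

## V. A Matching Transfer Scheme

### A. Cancellation and Ordering

The first tool finds transfers whose combined effect is negligible. The second keeps the error small while they are performed one at a time.

*Lemma 3:* Suppose that $2^n>(n+1)(1+4n/\gamma)^D$. For any $\mathbf v_1,\dots,\mathbf v_n$ in the unit ball of $\mathbb R^D$, there are disjoint index sets $A,B$ with $|A|=|B|\ge1$ and

$$\Big\|\sum_{i\in A}\mathbf v_i-\sum_{i\in B}\mathbf v_i\Big\|\le\gamma.$$

*Lemma 4 (Banaszczyk [17]):* Any $m$ vectors in the Euclidean unit ball of $\mathbb R^D$ that sum to zero can be ordered so that all partial sums have norm $O(\sqrt D+\sqrt{\log m})$, with an absolute implied constant.

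Lemma 3 is proved in Appendix C.

### B. The Scheme

A *planner* maintains its own list of at most $N$ entries and records its transfers in a queue. Whenever the actual buffer overflows, the scheme performs the oldest queued transfer.

For $N\ge100D\ell^2$, where $\ell=\lceil\log N\rceil$, the planner is Algorithm 1 with

$$n=8D\ell,\qquad\gamma=N^{-3},\qquad M=\lfloor N/4\rfloor.$$

Put $b=\lceil T/N^4\rceil/T$ for uniform streams, and $b=N^{-4}$ for the other kind of fine stream. An entry at level $j$ has *nominal weight* $2^jb$. Let $J$ be the least level with $W:=2^Jb\ge800D\ell^2/N^2$.

---

**Algorithm 1** Planner (performed after each arrival)

1. **Collect.** If there is no *carrier*, the new entry becomes the carrier. Otherwise, transfer one of these two entries to the other, and make the result the carrier. Choose the direction that minimizes the norm of the sum of all Collect transfer vectors so far. If the total arrived weight has reached a new multiple of $b$, release the carrier to level $0$.
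2. **Halve.** While some level $j<J$ has at least $n$ entries, apply Lemma 3 to the features of $n$ of them. Transfer the entries of $B$ one-to-one to those of $A$, and move $A$ to level $j+1$.
3. **Pour.** While level $J$ has at least $M$ entries, take $M$ of them. *Simulate* Halve on these entries alone, with no limit on the level. Transfer each entry that disappears in the simulation *directly* to the survivor that finally holds its weight. Retire the survivors: they stay in the list and are never used again.

---

A *burst* is the set of transfers made in one iteration of Halve or Pour. To order a burst, compute its transfer vectors with nominal weights, subtract their mean, and apply Lemma 4 after rescaling.

Pour reaches the same configuration as continued halving would, but it moves only weights of size about $W$. Ignoring logarithms, each pouring compresses weight $D/N$ onto $D$ entries. There are $N/D$ pourings, so all retired entries fit in the buffer.

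*Theorem 2:* For every normalized kernel of rank $D$, there is a deterministic online transfer scheme that, on every fine stream, has

$$\varepsilon=O\left(\min\left\{\frac1{\sqrt N},\ \frac{D^{3/2}\log^3N}{N^2}\right\}\right).\tag{4}$$

*Theorem 3:* Let $0<\delta<1/2$. For every normalized kernel of rank $D$, there is a deterministic online scheme with error at most $\delta$ on every uniform stream that uses a budget of $O(D\log(D/\delta)\log(1/\delta))$ and makes $O(D\log(D/\delta))$ whole-weight transfers per trial.

Both theorems are proved in Appendix D. They have the following consequences.

1) For $D\ge3c_0\log N$, the bounds (3) and (4) differ by a factor of $O(\log^{9/2}N)$. In the worst case over rank-$D$ kernels, splitting weights, randomizing, and knowing the future together gain no more than this factor.
2) Fix $p$ and take $\delta=N^{-p}$ in Theorem 3. When $N\gg D\log^2N$, it gives error $N^{-p}$ with $O(D\log N)$ removals per trial. Theorem 1 still applies with $\Theta(D/\log N)$ removals.
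3) The schemes are deterministic, so their guarantees also hold for streams that depend on the buffer. However, an exhaustive search for $A$ and $B$ takes time exponential in $n$.

## VI. Extension to the Gaussian Kernel

The main experiments of [1] use $K(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/2\sigma^2)$. In a fixed dimension, the $2N$ points of a sweep must crowd together, which weakens (2). We compensate by sweeping a grid whose finely spaced coordinates change rarely.

*Theorem 4:* Consider the Gaussian kernel of width $\sigma$ on $[0,1]^d$, and put $a_d=(3/2)^d-1$.

1) There are $2N$ points such that, on every sweep of them, every one-way scheme has
$$\varepsilon\ge\frac{e^{-d/2\sigma^2}}{14000\,d(1+2\sigma^2)}\;N^{-2-1/a_d}.\tag{5}$$
2) There is a deterministic online transfer scheme that, on every fine stream, has
$$\varepsilon=O_{d,\sigma}\big(N^{-2}\log^{3d/2+3}N\big).\tag{6}$$

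The proof is in Appendix E. The exponent in (5) is $4$ for $d=1$, $2.8$ for $d=2$, and below $2.05$ for $d\ge8$. For comparison, the feature truncation in that proof and the reweighting of Section III-B give error $\exp(-\Omega(N^{1/d}))$ for fixed $d$ and $\sigma$. Forbidding withdrawals therefore raises the budget needed for error $\varepsilon$ from polylogarithmic to polynomial in $1/\varepsilon$.

## VII. Consequences for KOIL

We recall the hinge-loss update [1, eq. (8)], with constant learning rate $\eta$, penalty $C$, and $k\le N$ neighbors. When $(\mathbf x_t,y_t)$ arrives, let $V_t$ consist of those of its $k$ nearest opposite support vectors $\mathbf x_i$ for which the current model $f$ satisfies $y_t(f(\mathbf x_t)-f(\mathbf x_i))<1$. The model is multiplied by $1-\eta$ and receives the increment

$$\eta Cy_t|V_t|\,\phi(\mathbf x_t)-\eta Cy_t\sum_{i\in V_t}\phi(\mathbf x_i).\tag{7}$$

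The routine UpdateBuffer then acts on the buffer of class $y_t$.

Let $f_t^{++}$ be the budgeted model and $f_t^\infty$ the model of KOIL with infinite budgets. Let $f_t$ be the discounted sum of the increments of the budgeted run, with no removals. In general $f_t\ne f_t^\infty$, since the two runs may select different sets $V_t$.

*Theorem 5:* The following statements hold.

1) Let $\eta\le1/(2N)$ and $Ck\le1/8$. In the setting of Theorem 1 or 4, there is a stream of $k$ positive and $\lfloor1/\eta\rfloor$ negative instances with the following property. Whichever one-way scheme serves as UpdateBuffer, $\max_t\|f_t^{++}-f_t^\infty\|$ is at least $Ck$ times the bound in (3) or (5), respectively.
2) Let $\eta\le N^{-6}$. Store each term of (7) as a separate entry in the buffer of its class, and allow one transfer after each insertion. In the setting of Theorem 2 or 4, there is a deterministic online choice of transfers such that, on every stream and at every trial, $\|f_t^{++}-f_t\|$ is at most $O(Ck\log^2N)$ times the bound in (4) or (6), respectively.

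The proof is in Appendix F. The factor $Ck$ is the natural scale, since $\|f_t^\infty\|\le2Ck$.

The distance also has a meaning for ranking. Two models at distance $\varepsilon$ order a pair identically whenever one of them separates it by more than $2\varepsilon$. Conversely, consider transfer schemes on the linear instance of part 1, with one extra dimension. Appendix F exhibits a pair that the two models order oppositely, each with a score gap of one third of their distance.

## VIII. Conclusion

We determined, up to logarithmic factors, the best worst-case accuracy of weight compensation on fine streams for kernels of rank $D\ge3c_0\log N$. A careful choice of transfers improves the dependence on the budget from $1/N$ to $1/N^2$, and no one-way scheme does substantially better. Further progress in this model requires lowering retained weights or removing roughly $D$ support vectors at once.

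Three questions remain open. The first is the exact Gaussian exponent in each fixed dimension. The second is whether (4) can be attained in polynomial time. The third is whether the condition $w_t\le N^{-6}$ for unequal weights can be relaxed to $w_t\le N^{-2}$.

## Appendix A: Proof of Lemma 1

*Proof:* Let $\nu_t(i)$ be the weight stored at $\mathbf z_i$ after trial $t$ minus the weight that has arrived at $\mathbf z_i$. Then $\nu_0=0$ and $e_t=\sum_i\nu_t(i)\phi(\mathbf z_i)$. An arrival leaves $\nu$ unchanged. Hence, $\nu_t(i)<\nu_{t-1}(i)$ only if an entry at $\mathbf z_i$ is deleted at trial $t$. At least $N$ of the points are absent from the final buffer, so

$$\|\nu_T^-\|_1\ge1/32.\tag{8}$$

Divide the sweep into $\lceil2N/s\rceil\le3N/s$ *phases*, each presenting at most $s$ consecutive points. Call an entry *old* if it was in the buffer when the current phase began. At most $N$ old entries are deleted during a phase, and all other entries lie at the points of that phase.

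Divide each phase into intervals of trials, closing an interval as soon as it contains at least $s$ deletions of old entries. A phase has at most $N/s+1\le2N/s$ intervals. Since a trial has at most $s$ deletions, an interval contains fewer than $2s$ deletions of old entries.

The increment $\Delta$ of $\nu$ over an interval therefore has at most $3s$ negative coordinates. Moreover, $\sum_i\Delta_i\phi(\mathbf z_i)$ is a difference of two error vectors, so its norm is at most $2\varepsilon$. By (2), $\|\Delta^-\|_1\le2\Lambda\varepsilon$. Summing over all intervals and using the subadditivity of the negative part, we get

$$\frac1{32}\le\frac{3N}s\cdot\frac{2N}s\cdot2\Lambda\varepsilon.\qquad\square$$

## Appendix B: Proof of Lemma 2

*Proof:* We use the restricted isometry property of random sign matrices [13, Th. 5.2]. For a sufficiently large $c_0$, it provides a $(D-1)\times2N$ matrix $U$ with entries $\pm(D-1)^{-1/2}$ such that

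$$\tfrac34\|\mathbf v\|\le\|U\mathbf v\|\le\tfrac54\|\mathbf v\|$$

for every $\mathbf v$ with at most $17r$ nonzero coordinates. Let $\mathbf u_i$ be the columns of $U$, and put $\mathbf z_i=(1,\mathbf u_i)/\sqrt2$.

Suppose that $\nu$ has negative support $S_0$ with $|S_0|\le r$. Sort its positive coordinates in decreasing order and cut them into groups $S_1,S_2,\dots$ of size $16r$, the last possibly smaller. For $j\ge2$, we have $\|\nu_{S_j}\|\le\|\nu_{S_{j-1}}\|_1/(4\sqrt r)$. Hence,

$$\|U\nu\|\ge\tfrac34\|\nu_{S_0\cup S_1}\|-\tfrac54\sum_{j\ge2}\|\nu_{S_j}\|\ge\frac{\frac34\|\nu^-\|_1-\frac5{16}\|\nu^+\|_1}{\sqrt r}.$$

Substituting $\|\nu^+\|_1=\|\nu^-\|_1+\sum_i\nu_i$ gives

$$\|\nu^-\|_1\le\tfrac{16}7\sqrt r\,\|U\nu\|+\tfrac57\Big|\sum_i\nu_i\Big|.$$

Both $\|U\nu\|$ and $|\sum_i\nu_i|$ are at most $\sqrt2\,\|\sum_i\nu_i\mathbf z_i\|$. Thus, (2) holds with $\Lambda=3\sqrt{2r}\le5\sqrt r$. $\square$

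## Appendix C: Proof of Lemma 3

*Proof:* All $2^n$ subset sums lie in the ball of radius $n$. By the volume bound, this ball is covered by at most $(1+4n/\gamma)^D$ balls of radius $\gamma/2$. There are $n+1$ possible cardinalities, so two distinct subsets of equal cardinality have their sums in the same small ball. Removing their intersection gives $A$ and $B$. $\square$

## Appendix D: Proofs of Theorems 2 and 3

*Proof of Theorem 2:* We first justify the queue. Suppose that the planner has at most $N$ entries after processing each arrival. Every transfer removes exactly one entry. Hence, when the actual buffer has $N+1$ entries, some planned transfer has not yet been performed. Transfers are performed in the planned order, so they move the planned weights. Each $e_t$ is therefore a prefix sum of the planned transfer vectors. It suffices to bound these prefix sums and the size of the planner's list.

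*1) Collect.* Let the carrier have weight $a$ and the new entry weight $w$. Let $\mathbf v$ be the feature vector of the carrier minus that of the new entry. The two possible transfer vectors are $w\mathbf v$ and $-a\mathbf v$, and we may assume $a+w>0$. Choosing them with probabilities $a/(a+w)$ and $w/(a+w)$ gives mean zero and second moment $aw\|\mathbf v\|^2\le4aw$. The better choice thus increases the squared norm of the accumulated Collect error by at most $4aw$.

For both definitions of $b$, an unreleased carrier has $a\le N^{-4}$. Since $\sum_tw_t\le1$, the Collect error never exceeds $2N^{-2}$.

If Collect is used alone with $b=1/N$, then $a\le1/N$ and at most $N$ carriers are needed. This gives error at most $2/\sqrt N$. When $N<100D\ell^2$, this is also $O(D^{3/2}\ell^3/N^2)$, and (4) follows. From now on, assume $N\ge100D\ell^2$.

*2) Nominal weights.* Call the arrivals absorbed by a released carrier a *block*. There are at most $1/b\le N^4$ blocks. Each has weight exactly $b$ in the uniform case, and within $N^{-6}$ of $b$ otherwise. The weight of a block always lies on a single entry. Replacing actual by nominal weights in Halve and Pour therefore changes each prefix sum by at most $2N^4N^{-6}=2N^{-2}$. We use nominal weights below.

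*3) Size.* Since $n\le N$, we have

$$(n+1)(1+4n/\gamma)^D\le N^2(5N^4)^D\le N^{7D}<2^n,$$

so Lemma 3 applies. An entry at level $j$ represents $2^j$ blocks. Hence, at most $4\ell+1\le5\ell$ levels occur, including simulated ones.

After an arrival is processed, the levels below $J$ hold at most $5\ell n=40D\ell^2$ entries. The same bound holds for the survivors of one pouring. As $M\ge N/5$, the number of pourings is at most $1/(WM)\le N/(160D\ell^2)$. Thus, at most $N/4$ entries are retired. Counting also the carrier and level $J$, the list has at most

$$1+40D\ell^2+N/4+N/4\le N$$

entries.

*4) Complete bursts.* The transfer vectors of one halving at level $j$ sum to a vector of norm at most $2^jb\gamma$. Each such halving promotes at least one entry, and the entries that ever reach level $j+1$ represent disjoint sets of $2^{j+1}$ blocks. There are therefore at most $1/(2^{j+1}b)$ halvings at level $j$, actual or simulated.

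A pouring has the same initial and final configuration as its simulation, so its transfer vectors have the same sum. Consequently, if $\mathbf s_p$ is the sum of the vectors of burst $p$, then

$$\sum_p\|\mathbf s_p\|\le5\ell\cdot\gamma/2\le N^{-2}.\tag{9}$$

*5) Incomplete bursts.* Since $b\le2N^{-2}$, the minimality of $J$ gives $W\le1600D\ell^2/N^2$. A burst has at most $N$ transfer vectors, each of norm at most $2W$. After their mean is subtracted, they have norm at most $4W$ and sum to zero. By Lemma 4, every partial sum within burst $p$ has norm at most $\|\mathbf s_p\|+O(W(\sqrt D+\sqrt\ell))$.

A prefix of the plan contains at most one incomplete burst. Combining the estimates gives

$$\varepsilon\le5N^{-2}+O\big(W(\sqrt D+\sqrt\ell)\big)=O(D^{3/2}\ell^3/N^2).$$

Using whichever of the two schemes has the smaller guarantee proves (4). $\square$

*Proof of Theorem 3:* Use Collect with $b=\lceil\delta^2T/16\rceil/T$ and Halve with no limit on the level, and omit Pour. Unreleased carriers have weight at most $\delta^2/16$, so the Collect error is at most $\delta/2$.

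There are at most $L=1+\lceil\log(16/\delta^2)\rceil$ levels. Take $\gamma=\delta/L$, for which Lemma 3 applies with $n=O(D\log(D/\delta))$. The planner holds at most $Ln+1$ entries. As in (9), the complete bursts contribute at most $L\gamma/2=\delta/2$.

On overflow, perform the next queued Collect transfer or the entire next burst, whichever comes first. This takes at most $n/2$ transfers, and no burst is ever incomplete. $\square$

## Appendix E: Proof of Theorem 4

*Proof:* Put $\omega(\mathbf x)=e^{-\|\mathbf x\|^2/2\sigma^2}$. Expanding $\exp(\langle\mathbf x,\mathbf x'\rangle/\sigma^2)$ shows that

$$\phi(\mathbf x)=\left(\frac{\omega(\mathbf x)\,\mathbf x^\beta}{\sigma^{|\beta|}\sqrt{\beta!}}\right)_{\beta\in\mathbb Z_{\ge0}^d}$$

is a feature map. In particular, $\omega$ has kernel norm $1$. For $c\in[0,1]$, the function $\omega(\mathbf x)(x_j-c)^2$ has squared norm $2\sigma^4+4c^2\sigma^2+c^4\le H^2$, where $H=1+2\sigma^2$.

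*Upper bound.* Keep the at most $r^d$ features with $|\beta|<r$. With $\mu=\|\mathbf x\|^2/\sigma^2$, the omitted features have squared norm

$$e^{-\mu}\sum_{i\ge r}\frac{\mu^i}{i!}\le\frac{(d/\sigma^2)^r}{r!}.$$

This is at most $N^{-4}$ for some $r=O_{d,\sigma}(\log N)$. Apply Theorem 2 to the retained features. Transfers conserve the total weight, so the omitted features add at most $2N^{-2}$ to the error. This proves (6).

*The grid.* Put $\lambda=(2N)^{1/a_d}$ and $M_0=1$. For $j=1,\dots,d$, define

$$n_j=\big\lceil\sqrt{\lambda M_{j-1}}\,\big\rceil,\qquad M_j=n_jM_{j-1}.$$

Then $n_j^2\le4\lambda M_{j-1}$ and $\lambda M_j\ge(\lambda M_{j-1})^{3/2}$. Hence, $M_d\ge\lambda^{a_d}=2N$.

List the grid $\prod_j\{1/n_j,2/n_j,\dots,1\}$ lexicographically, with the first coordinate changing fastest. Let $\mathbf z_1,\dots,\mathbf z_{2N}$ be its first $2N$ points. If $M_{j-1}\ge2N$, coordinate $j$ is constant on these points. Otherwise, a sweep splits into at most $\lceil2N/M_{j-1}\rceil\le4N/M_{j-1}$ runs on which coordinate $j$ is constant.

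*Notation for the changes.* Define $\nu_t$ as in Appendix A, and put

$$\Delta_t(i)=\omega(\mathbf z_i)\big(\nu_t(i)-\nu_{t-1}(i)\big).$$

Let $\mathbf p_t$ be the point of the entry deleted at trial $t$, or $\mathbf x_t$ if there is no deletion. Then $\Delta_t(i)\ge0$ whenever $\mathbf z_i\ne\mathbf p_t$. We first bound

$$G=\sum_t\ \sum_{i:\,\mathbf z_i\ne\mathbf p_t}\Delta_t(i).$$

*Weight added at other points.* Fix a nonconstant coordinate $j$ and one of its runs. An entry whose $j$th coordinate differs from that of the run was already stored when the run began. Such entries are deleted at no more than $N$ trials of the run. Making these trials singleton intervals divides the run into at most $2N+1\le3N$ intervals, on each of which $p_{t,j}$ is constant.

Let $I$ be such an interval, with constant value $c$. Pairing the change of $e_t$ over $I$ with $\omega(\mathbf x)(x_j-c)^2$ gives

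$$\sum_{t\in I}\sum_i\Delta_t(i)(z_{i,j}-c)^2\le2\varepsilon H.$$

Terms with $z_{i,j}=c$ vanish. Every other term has $\Delta_t(i)\ge0$ and $(z_{i,j}-c)^2\ge n_j^{-2}$. Summing over all intervals, we obtain

$$\sum_t\ \sum_{i:\,z_{i,j}\ne p_{t,j}}\Delta_t(i)\le\frac{4N}{M_{j-1}}\cdot3N\cdot2\varepsilon Hn_j^2\le96H\lambda N^2\varepsilon.$$

Distinct points differ in some nonconstant coordinate, so $G\le96\,dH\lambda N^2\varepsilon$.

*Weight lost.* Apply the same subdivision to the $2N$ runs on which $\mathbf x_t$ itself is constant. This gives at most $6N^2$ intervals on which $\mathbf p_t$ is constant. On such an interval $I$, the vector $\sum_{t\in I}\Delta_t$ can be negative only at that point. Pairing with $\omega$ shows that its coordinates sum to at least $-2\varepsilon$. Its negative part is therefore at most $2\varepsilon$ plus the contribution of $I$ to $G$.

Sum over these intervals, and use (8) together with $\omega\ge e^{-d/2\sigma^2}$. This yields

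$$\frac{e^{-d/2\sigma^2}}{32}\le12N^2\varepsilon+G\le108\,dH\lambda N^2\varepsilon.$$

Since $a_d\ge1/2$, we have $\lambda\le4N^{1/a_d}$, and (5) follows. $\square$

## Appendix F: Proof of Theorem 5

*Proof of part 1:* Present $k$ copies of a positive point $\mathbf x^+$. They enter with weight zero, and the positive buffer never overflows. Then present $T=\lfloor1/\eta\rfloor\ge2N$ negative instances, which run through the points of Theorem 1 or 4 in order, each repeated at least $\lfloor T/2N\rfloor\ge T/(4N)$ times.

If $\|f_t^{++}-f_t^\infty\|>Ck$ at some trial, we are done, since the bounds (3) and (5) are below one. Otherwise, both models always have norm at most $3Ck$. All score differences are then at most $6Ck<1$, so in both runs $V_t$ contains all $k$ positives at every negative trial. The two runs receive identical increments, and their positive parts agree.

After the $s$th negative trial, divide the negative weights by $-Ck(1-\eta)^{s-T}$. This removes the decay and leaves a one-way scheme on a stream with weights

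$$w_s=\eta(1-\eta)^{T-s}\in[\eta/4,\eta].$$

These weights sum to at most one. Since $\eta T\ge1/2$, each point receives at least $1/(32N)$, so the stream is a sweep. The divisor has absolute value at least $Ck$, and the claim follows. $\square$

*The reversed pair:* For the linear kernel, take $\mathbf x^+$ to be a unit vector orthogonal to all $\mathbf z_i$. Under a transfer scheme, both models have norm at most $2Ck$, so the preceding description applies throughout. At a trial where the models differ, we have $f^\infty=m(\mathbf x^+-\boldsymbol\mu)$ and $f^{++}=m(\mathbf x^+-\hat{\boldsymbol\mu})$, with $m>0$ and $\boldsymbol\mu,\hat{\boldsymbol\mu}$ in the convex hull of the $\mathbf z_i$. Put $e=f^{++}-f^\infty$ and

$$\mathbf u=-\frac e{\|e\|}+\tau\mathbf x^+,\qquad\tau=\frac1m\left(\frac{\|e\|}2+\frac{\langle f^\infty,e\rangle}{\|e\|}\right).$$

Since $e\perp\mathbf x^+$ and $\|e\|\le2m$, we have $|\tau|\le2$ and $\|\mathbf u\|<3$. Moreover, $f^\infty(\mathbf u)=\|e\|/2=-f^{++}(\mathbf u)$. The points $\pm\mathbf u/3$ lie in the unit ball, and the two models order them oppositely, each with gap $\|e\|/3$. $\square$

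*Proof of part 2:* Treat each class separately, and divide time into epochs of $\lfloor1/\eta\rfloor$ trials. Measure each weight by its absolute value at the end of its epoch, divided by $Ck$. The terms of one epoch then have weights at most $\eta\le N^{-6}$, with sum at most one.

Put $L=\lceil4\ln N\rceil$ and $N'=\lfloor(N-1)/(L+1)\rfloor$. We may assume $N'\ge2$, because the trivial bound $4Ck$ covers bounded $N$. Run a separate planner with budget $N'$ for each epoch, using a common queue. Each planner sees a fine stream. Retain the lists of the current epoch and the $L$ preceding ones, and queue transfers that merge all older entries into a single entry. At most $(L+1)N'+1\le N$ planned entries remain, so the queue argument of Appendix D applies.

During an epoch, actual weights are at most $4Ck$ times the measured ones. Each later complete epoch multiplies them by at most $e^{-1/2}$. The retained epochs therefore contribute at most $O(Ck)$ times the bound (4) or (6) at budget $N'$. The older epochs have total weight $O(Ck\,e^{-L/2})=O(Ck/N^2)$, and they contribute at most twice this amount. Since $N'=\Theta(N/\log N)$, the claim follows. $\square$
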